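# Parallel Tempering without Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering (PT) exchanges states by a Metropolis test that contains the temperatures of the chains. For black-box chains, such as stochastic gradient descent (SGD) at different learning rates, the temperatures are unknown. Deng et al. (2022) therefore use a deterministic threshold that is only approximately correct. We ask whether exact PT needs the temperatures at all, and show that it does not. If the threshold is updated as a *ledger* of the energy moved by accepted swaps, the same deterministic condition is exact for all temperatures at once. It has no tuning parameter and attains the limiting round trip rate $1/(2+2\Lambda)$ of non-reversible PT. Conversely, every exact temperature-free rule keeps such a ledger, so none tolerates Gaussian energy noise. We bound the loss in relaxation time by a factor independent of the number of chains and of the transition rates between modes. We also determine the optimal asymptotic variance over all reversible temperature-free rules with arbitrary memory.

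## 1 Introduction

The Langevin equation
$$dX_t=-\nabla U(X_t)\,dt+\sqrt{2\tau}\,dW_t$$
samples the law proportional to $e^{-U/\tau}$, but slowly if the energy $U$ has several deep wells. PT runs $P$ chains at temperatures $\tau_1<\dots<\tau_P$, so that hot chains explore on behalf of the cold one. In state $x=(x_1,\dots,x_P)$, chains $p$ and $p+1$ swap with probability
$$\alpha_p(x)=1\wedge e^{\kappa_p\Delta_p(x)},\qquad \kappa_p=\frac1{\tau_p}-\frac1{\tau_{p+1}},\qquad \Delta_p(x)=U(x_p)-U(x_{p+1}).\tag{1}$$
We call this rule the *oracle*, since it needs $\kappa_p$.

Deng et al. (2022) explore with constant-step SGD, whose effective temperature is not available. They swap when
$$U(x_{p+1})+C<U(x_p),\tag{2}$$
using mini-batch energies, and tune the buffer $C$ to a prescribed swap rate. The resulting bias is bounded by an unspecified constant. This raises a question: *can swaps between chains of unknown temperatures be exact, and at what cost?*

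## 2 Preliminaries

**Setting.** The laws $\pi_p\propto e^{-U/\tau_p}$ have densities with respect to a common measure on a standard Borel space $\mathcal X$, and $U$ is not almost surely constant. Put $\pi=\bigotimes_p\pi_p$, and let $s_p$ exchange coordinates $p$ and $p+1$. Then
$$\frac{d(\pi\circ s_p)}{d\pi}=e^{\kappa_p\Delta_p},\tag{3}$$
so the measure $\alpha_p\pi$ is invariant under $s_p$.

**DEO.** The deterministic even-odd scheme (Okabe et al. 2001) attempts even and odd pairs in alternate iterations. When energies are refreshed at every step, its round trip rate under (1) is
$$\Big(2+2\sum_p\frac{r_p}{1-r_p}\Big)^{-1},\tag{4}$$
where $r_p$ are the rejection rates. On fine ladders this tends to $1/(2+2\Lambda)$, with $\Lambda$ the communication barrier (Syed et al. 2022).

**Corrected swaps.** Gaussian energy noise of known variance can be offset by a penalty (Ceperley and Dewing 1999; Deng et al. 2020). Luo et al. (2019) put thermostats inside the replicas. These swap tests, and the recent spectral gap bounds of Son (2026) and Rudzis (2026), take the temperatures as known.

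**Demons.** Our mechanism descends from the demon of Creutz (1983), an auxiliary variable that pays for energy changes. Creutz et al. (1984) and Hasenbusch, Pinn and Wieczerkowski (1994) use demons to measure unknown couplings, and the latter observe that the update does not require those couplings. Neal (2020) keeps the uniform variable $u$ of the Metropolis test in the state. Algorithm 1 is his construction with $C=\kappa^{-1}\log u$ and with $u$ never refreshed. Adaptive thermostats absorb an unknown parameter in a similar way (Jones and Leimkuhler 2011).

The invariance calculation below is thus of a known type. To our knowledge, its use for exchanges between unknown temperatures is new, as are Theorems 2–5.

## 3 Exact swap scheme for unknown temperatures

### 3.1 Ledger scheme

Give each pair its own buffer, and record in it the energy that each accepted swap transfers.

> **Algorithm 1: DEO with ledger swaps**
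>
> **Input** Exploration kernels $K_1,\dots,K_P$, a state $x$, and buffers $C_1,\dots,C_{P-1}<0$.
>
> **For** $k=1,2,\dots$
> 1. Draw $x_p\sim K_p(x_p,\cdot)$ for every $p$.
> 2. For each $p<P$ with $p\equiv k \pmod 2$: if $U(x_{p+1})+C_p<U(x_p)$, set $C_p\leftarrow C_p-\Delta_p(x)$ and then swap.

More generally, fix a *profile* $w\ge0$ and keep the buffers in $\{w>0\}$. A *ledger swap* proposes
$$\iota_p(x,C)=(s_px,\;C-\Delta_p(x)e_p)$$
and accepts with probability $A_p=1\wedge w(C_p-\Delta_p)/w(C_p)$. Algorithm 1 uses the *hard* profile $w=1_{(-\infty,0)}$. We also use the *soft* profiles
$$w_n(c)=(1+e^{\theta c/n})^{-n},\qquad n\ge1,$$
where $\theta$ is any strict upper bound on the $\kappa_p$. Whenever they are normalizable, define
$$\rho_p(dc)\propto e^{\kappa_pc}w(c)\,dc,\qquad \rho=\textstyle\bigotimes_p\rho_p,\qquad \mu=\pi\otimes\rho .$$
The temperatures appear in the law of the buffers, but not in the algorithm. We need one condition on the kernels, which holds for instance when they have positive densities.

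- **(A1) Exploration:** $K_p$ preserves $\pi_p$, and $\|K_pg\|_2<\|g\|_2$ for every non-constant $g\in L^2(\pi_p)$.

**Theorem 1.** *Ledger swaps are $\mu$-reversible. If $w$ is non-increasing, the stationary swap probability given $x$ is exactly $\alpha_p(x)$. Under A1, DEO with ledger swaps satisfies*
$$\frac1N\sum_{k\le N}f(x^k)\to\pi(f)\quad\text{almost surely}$$
*for every $f\in L^1(\pi)$ and every initial law absolutely continuous with respect to $\mu$.*

The proof is in Section A.1. The null sets of $\mu$ do not depend on the temperatures, so initialization does not require them either.

**Beyond Gibbs laws.** Suppose only that $d\pi_p/d\pi_{p+1}\propto e^{-\kappa_p\cdot\phi}$, for a known feature map $\phi:\mathcal X\to\mathbb R^d$ and unknown vectors $\kappa_p$. Take vector buffers, $\Delta_p=\phi(x_p)-\phi(x_{p+1})$ and $w(c)=e^{-|c|^2/2}$. Reversibility and convergence hold with the same proof.

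### 3.2 Analysis of round trip rate

The buffers make rejections dependent in time, so (4) no longer applies. Define the round trip rate as the stationary mean number, per iteration, of arrivals at level $1$ by particles that have visited level $P$ since they last left level $1$. Assume:

- **(B1) Ladder:** $U$ is bounded, $\tau_1$ and $\tau_P$ are fixed, and the $1/\tau_p$ are equally spaced.
- **(B2) Efficient exploration:** after each exploration step, the energies are independent draws from their level laws, independent of the past.

**Theorem 2.** *Under B1 and B2, the round trip rate of Algorithm 1 converges as $P\to\infty$ to $1/(2+2\Lambda)$, where*
$$\Lambda=\frac12\int_{1/\tau_P}^{1/\tau_1}\mathbb E\,|U(X_b)-U(X_b')|\,db$$
*and $X_b,X_b'$ are independent with law proportional to $e^{-bU}$.*

This is the oracle's limit. The proof is in Section B.

There is also an exact statement for finite $P$ and arbitrary kernels. Let each pair use $W$ hard buffers in rotation. In stationarity, any $2W$ consecutive iterations then have exactly the oracle's law. Indeed, at the start of the window the variables $-C$ are independent exponentials, independent of $x$, and each is read once.

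### 3.3 Discussions on the necessity of a ledger

A *swap rule* consists of a memory space $\mathcal M$ and Markov kernels $S_1,\dots,S_{P-1}$ on $\mathcal X^P\times\mathcal M$. The kernel $S_p$ either keeps $x$ or replaces it by $s_px$, and it updates the memory arbitrarily.

We call the rule *blind* if the same kernels preserve $\pi^\tau\otimes\rho^\tau$ for all $\tau$ in an open set, for some mutually absolutely continuous laws $\rho^\tau$ on $\mathcal M$. The product form makes the rule valid for all exploration kernels. Absolute continuity prevents the memory from simply holding a copy of $\tau$. Ledger swaps are blind.

**Theorem 3.** *Every blind rule has functions $\ell_1,\dots,\ell_{P-1}:\mathcal M\to\mathbb R$ with the following property. Almost surely in stationarity, a step of $S_p$ changes $\ell_q$ by $-\Delta_p(x)$ if $q=p$ and a swap occurs, and leaves $\ell_q$ unchanged otherwise.*

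In particular, a blind rule without memory can only exchange equal energies.

**Corollary 1.** *Suppose each step of a blind rule sees $x$ only through finitely many evaluations $U(x_i)+\sigma\xi$, with fresh standard normal $\xi$ and $\sigma>0$. Then the rule almost surely never swaps.*

Both proofs are in Section A.2. Thus any two of the three properties below can be combined, but not all three.

| Swap rule | Temperature-free | Exact | Gaussian energy noise |
|---|---|---|---|
| Penalized Metropolis, known variance | no | yes | yes |
| Tuned threshold (Deng et al. 2022) | yes | no | yes |
| Ledger | yes | yes | no |

## 4 The cost of unknown temperatures

We now drop B2 and work in continuous time. Chain $p$ follows a $\pi_p$-reversible process with Dirichlet form $\mathcal D_p$, and each pair attempts swaps at rate $a$. Write $\mathcal D=\sum_p\mathcal D_p$, each term acting on its own coordinate, and $\nabla_pg=g\circ s_p-g$. The oracle and the ledger have Dirichlet forms
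$$\mathcal E_{\rm o}(g)=\mathcal D(g)+\frac a2\sum_p\mathbb E_\pi[\alpha_p(\nabla_pg)^2],$$
$$\mathcal E_w(G)=\mathcal D(G)+\sum_p\mathcal S_p(G),\qquad \mathcal S_p(G)=\frac a2\,\mathbb E_\mu[A_p(G\circ\iota_p-G)^2].$$
A form $\mathcal E$ has relaxation time $t=\sup_G\operatorname{Var}(G)/\mathcal E(G)$. The asymptotic variance of the time average of a centred $f\in L^2(\pi)$ is (Kipnis and Varadhan 1986)
$$v(f)=2\sup_G\{2\langle f,G\rangle-\mathcal E(G)\}.\tag{5}$$

### 4.1 Analysis of relaxation time

One might fear that the buffers equilibrate only as fast as the cold chain crosses barriers. In fact, energy fluctuations inside the wells suffice. Assume:

- **(C1) Fine ladder:** $\sup U-\inf U\le H$ and $\kappa_pH\le1$ for all $p$.
- **(C2) Local mixing:** for some $\lambda>0$ and some countable partition of $\mathcal X$ into cells, $\mathcal D_p(g)\ge\lambda\,\mathbb E_{\pi_p}\operatorname{Var}_{\pi_p}(g\mid\text{cell})$ for all $p$ and $g$.
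- **(C3) Energy spread:** for each $p<P$ and cell $V$, the law of $U$ under $\pi_p(\cdot\mid V)$ dominates $\epsilon>0$ times the uniform law on an interval $I_{p,V}$ of length $\delta>0$.

**Theorem 4.** *Assume C1–C3 and one of the following:*

*(i) $w=w_n$ and $\max_p\kappa_p<\theta\le2/H$;*

*(ii) $w$ is hard and $I_{p,V}$ does not depend on $V$.*

*Put $\Sigma^2=\max_p\operatorname{Var}(\rho_p)$, $\bar t=t_{\rm o}+\Sigma^2/(aH^2)$ and*
$$\Gamma=c_0\,\epsilon^{-3}\Big(1+\frac a\lambda\Big)\Big(\frac H\delta\Big)^2,$$
*where $c_0$ is a universal constant. Then*
$$v_{\rm o}(f)\le v_w(f)\le\Gamma\,v_{\rm o}(f)\quad\text{for all }f,\qquad\qquad \bar t/2\le t_w\le\Gamma\,\bar t .$$

The proof is in Section C.1. The factor $\Gamma$ involves neither $P$ nor the transition rates between cells. The relaxation time $t_w$ includes that of the buffers, so it accounts for learning the temperatures. For the hard profile, $\Sigma=1/\min_p\kappa_p$.

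### 4.2 Analysis of optimal asymptotic variance

The ordering of Peskun (1973) makes (1) the best reversible swap when the temperatures are known. To state the analogue for unknown temperatures, remove from each swap increment its best linear prediction by the transferred energy:
$$\mathcal E_\star(g)=\mathcal D(g)+\frac a2\sum_p\min_{z\in\mathbb R}\mathbb E_\pi\big[\alpha_p(\nabla_pg-z\Delta_p)^2\big].$$
Let $v_\star$ be given by (5) with this form.

**Theorem 5.** *Let $f\in L^2(\pi)$ be centred.*

*(a) If $U$ is bounded, every blind rule with reversible kernels $S_p$ has $v(f)\ge v_\star(f)$.*

*(b) Under the hypotheses of Theorem 4(i), if $t_{\rm o}<\infty$, then $v_{w_n}(f)=v_\star(f)+O(n^{-1/2})$ as $n\to\infty$.*

So one real number of memory per pair is asymptotically as good as any memory. The next corollary locates the loss. Let $\mathcal L_1$ be the generator of the cold chain.

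**Corollary 2.** *In the setting of Theorem 5(b), $v_\star=v_{\rm o}$ on a subspace of codimension at most $P-1$. If $U$ is in the domain of $\mathcal L_1$ and $f=-\mathcal L_1U(x_1)$, then $v_\star(f)=2\mathcal D_1(U)$, which is the variance without any swaps. This strictly exceeds $v_{\rm o}(f)$ when the exploration processes are ergodic.*

The proofs are in Section C.2. For Langevin dynamics, this $f$ is $|\nabla U|^2-\tau_1\nabla^2U$, whose zero mean identifies $\tau_1$. Reversible blind swaps therefore cannot accelerate the measurement of the temperature itself.

## 5 Examples

### 5.1 Multi-modal distributions at low temperature

Take Langevin dynamics for a fixed smooth Morse energy on a torus, and let $\tau_1\to0$. Choose $1/(2H)\le\kappa_p\le1/H$, $\theta=2/H$ and $a=n=1$, so that $\Sigma=O(1)$. As cells, use cubes of side comparable to $\tau_1$. Constants here depend on $U$ and the dimension.

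On each cube $U/\tau_p$ has bounded oscillation, so C2 holds with $\lambda\gtrsim1$. By non-degeneracy, each cube contains a ball of radius comparable to $\tau_1$ on which $\nabla U$ differs from its central value by at most half of that value's norm $g$, where $\tau_1\lesssim g\lesssim1$. Integrating along the central gradient direction shows that the energy has density $\gtrsim1/(g\tau_1)$ on an interval of length $\gtrsim g\tau_1$. Thus C3 holds with $\delta\asymp\tau_1^2$ and $\epsilon\asymp\tau_1$, and
$$t_{\rm o}\le t_w\lesssim\tau_1^{-7}(t_{\rm o}+1).$$
Whenever the oracle relaxes in time polynomial in $1/\tau_1$, so does the blind sampler.

### 5.2 Swaps without energy evaluations

Stable constant-step SGD on a quadratic loss, with non-degenerate Gaussian gradient noise, has a Gaussian stationary law. This law need not be a Gibbs law of the loss. Taking for $\phi$ the monomials of degree one and two gives exact swaps between such chains, without knowing the Hessian, the noise covariance or the learning rates.

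On a finite space, taking for $\phi$ the state indicators gives exact swaps between any irreducible lazy Markov chains, even when their stationary laws are unknown.

## 6 Conclusion

The deterministic swap condition (2) becomes exact when its buffer records the transferred energy, and every blind rule must keep this record. On fine ladders with efficient exploration, the limiting round trip rate is unchanged. Among reversible rules, the unavoidable loss in variance is described by $\mathcal E_\star$.

The method needs exact energies or features at swap attempts. It does not cover SGD on general losses, whose stationary laws need not lie in a known finite-dimensional family. We have not optimized $\Gamma$ or run numerical experiments.

## A Analysis of exactness

### A.1 Invariance and convergence

*Proof of Theorem 1.* Since $\Delta_p\circ s_p=-\Delta_p$, the map $\iota_p$ is an involution. By (3), it preserves the measure $\pi(dx)\,e^{\sum_q\kappa_qC_q}\,dC$. The density of $\mu$ with respect to this measure is proportional to $\prod_qw(C_q)$. Hence $A_p$ is the Metropolis acceptance probability for $\mu$.

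Let $\bar A_p(x)$ be the swap probability averaged over the memory. The induced kernel on $x$ preserves $\pi$ and moves only within $\{x,s_px\}$. Therefore
$$\bar A_p(x)=e^{\kappa_p\Delta_p(x)}\bar A_p(s_px),\qquad\text{and so}\qquad \bar A_p\le\alpha_p.\tag{6}$$
This argument applies to every blind rule. If $w$ is non-increasing, then $A_p=1$ on $\{\Delta_p\ge0\}$, and (6) gives $\bar A_p=\alpha_p$.

Two iterations act on $L^2(\mu)$ as a product of contractions $KS_{\rm odd}KS_{\rm even}$, where $K=\prod_pK_p$. Suppose $G$ is invariant, and set $G'=S_{\rm odd}KS_{\rm even}G$. Then $G=KG'$ and $\|G'\|\le\|G\|$, so $\|KG'\|=\|G'\|$. The $K_p$ are commuting contractions, so $\|K_pG'\|=\|G'\|$ for each $p$. By A1, $G'$ does not depend on $x$, and neither does $G$.

The invariant $\sigma$-field is thus contained in $\sigma(C)$, which is independent of $x$. Birkhoff's theorem gives the limit $\pi(f)$ along even times, almost surely under $\mu$. Odd times are treated in the same way, and the conclusion passes to absolutely continuous initial laws. ∎

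### A.2 Necessity

*Proof of Theorem 3.* Fix $q$. Obtain $\tau'$ by adding a small $\gamma>0$ to $1/\tau_1,\dots,1/\tau_q$, and set $\ell_q=\gamma^{-1}\log(d\rho^{\tau'}/d\rho^\tau)$. The density of one invariant law with respect to the other is
$$Y(x,m)\propto\exp\Big\{\gamma\Big(\ell_q(m)-\sum_{i\le q}U(x_i)\Big)\Big\}.$$
Let $(Z_0,Z_1)$ be a step of $S_p$ that is stationary for $\tau$. Invariance for $\tau'$ gives $\mathbb E[Y(Z_0)g(Z_1)]=\mathbb E[Y(Z_1)g(Z_1)]$ for bounded $g$. That is, $\mathbb E[Y(Z_0)\mid Z_1]=Y(Z_1)$.

Also $\mathbb E\sqrt{Y(Z_0)}=\mathbb E\sqrt{Y(Z_1)}$, so strict concavity forces $Y(Z_0)=Y(Z_1)$ almost surely. Finally, $\sum_{i\le q}U(x_i)$ changes only when pair $q$ swaps, and then by $-\Delta_q(x)$. ∎

*Proof of Corollary 1.* Fix the current memory $m$, and let $m'$ be the next one. Let $\nu_x$ be the sub-probability law of $\ell_p(m)-\ell_p(m')$ on the event of a swap. The laws of the observations are mutually absolutely continuous as $x$ varies, so the $\nu_x$ are too.

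For almost every $m$, Theorem 3 says that $\nu_x$ is concentrated at $\Delta_p(x)$ for almost every $x$. Since $\Delta_p$ is not almost surely constant, all $\nu_x$ vanish. ∎

## B Analysis of round trips

Let $H=\sup U-\inf U$, and write $\kappa\asymp1/P$ for the common spacing. Under B2 the buffers of different pairs are independent stationary chains, which we extend to all times. By Theorem 1,
$$r_p=\frac\kappa2\,\mathbb E|U(X_b)-U(X_b')|+O(\kappa^2),\qquad b=1/\tau_p,$$
uniformly in $p$. Hence $r_p\asymp1/P$ and $\sum_pr_p\to\Lambda$. Let $R_i^p$ be the event that the $i$-th attempt of pair $p$ is rejected.

**Lemma 1.** *The quantity $\zeta(P,L)=\max_p\sup_{|i|\ge L}\mathbb P(R_i^p\mid R_0^p)$ satisfies $\lim_{L\to\infty}\limsup_{P\to\infty}\zeta(P,L)=0$.*

*Proof.* The variable $q=-C_p$ moves to $q+\Delta_p$ if this is positive, and otherwise stays. Its kernel $M$ is reversible for $\kappa e^{-\kappa q}dq$. Put $\chi(q)=\mathbb P(q+\Delta_p\le0)$. A rejection leaves $q$ unchanged, so for $i>2j$,
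$$\mathbb P(R_0^p\cap R_i^p)=\langle\chi,M^{i-1}\chi\rangle\le\|M^j\chi\|^2.$$
The right side is non-increasing in $j$, and negative $i$ are covered by stationarity.

If the lemma fails, then $\kappa^{-1}\|M^j\chi\|^2\ge\zeta_0>0$ along a sequence with $P,j\to\infty$ and $1/\tau_p\to b$. Along it, the law of $\Delta_p$ converges in total variation to the symmetric law of $U(X_b)-U(X_b')$. Let $M_0,\chi_0$ correspond to this limit. For fixed $j$, the function $M^j\chi$ is bounded by $1$ and supported in $(0,(j+1)H]$. Thus $\|M_0^j\chi_0\|^2_{L^2(dq)}\ge\zeta_0$ for every $j$.

Now $M_0$ is a self-adjoint contraction on $L^2((0,\infty),dq)$. By the spectral theorem, it must have an eigenfunction $g\neq0$ with eigenvalue $\pm1$. Then $M_0|g|\ge|g|$, so the Dirichlet form of $|g|$ vanishes. This makes $|g|$ periodic with some positive period, contradicting $g\in L^2(dq)$. ∎

*Proof of Theorem 2.* Take the particle at level $1$ just after an attempt of pair $1$. Trace it backward until it is found at level $1$ or $P$. The trace examines one pair per iteration. It continues in its direction after an acceptance and reverses after a rejection. The round trip rate is half the probability that the trace ends at level $P$.

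For independent indicators this rate is (4), which tends to $1/(2+2\Lambda)$. It therefore suffices to show that the laws of the trace under the ledger and under independent indicators merge in total variation.

Call a trace *good* if it has at most $J$ rejections, at pairs more than $L$ apart from one another. With independent indicators, each straight stretch leaves the ladder with probability at least $\prod_p(1-r_p)\ge c>0$. A stretch ends within $L$ of one of at most $J$ earlier rejections with probability $O(JL/P)$. So the trace is good except with probability $(1-c)^J+O(J^2L/P)$.

Fix a good trace. Under either law, its probability factorizes over pairs, and each pair is examined at most $J+1$ times.

- A pair examined $i$ times without rejection contributes at least $1-ir_p\ge(1-r_p)^i(1-O(J^2/P^2))$ under the ledger.
- At a pair with a rejection, every other examination is at least $L$ attempts away, because the trace must reverse at another pair in between. This pair contributes at least $r_p(1-J\zeta(P,L))$ under the ledger, and at most $r_p$ under independence.

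When $J\zeta<1$, the ratio of the two probabilities is therefore at least $(1-J\zeta)^J(1-O(J^2/P))$. Let $P\to\infty$, then $L\to\infty$, then $J\to\infty$, and apply Lemma 1. ∎

## C Analysis of relaxation time and variance

### C.1 Comparison with the oracle

*Proof of Theorem 4.* Since $\bar A_p=\alpha_p$, we have $\mathcal E_w(g)=\mathcal E_{\rm o}(g)$ for functions of $x$. This gives $v_w\ge v_{\rm o}$ and $t_w\ge t_{\rm o}$. Testing with $C_p$ gives $t_w\ge2\Sigma^2/(aH^2)$. These prove the lower bounds.

For the upper bounds we compare forms along paths, in the manner of Diaconis and Saloff-Coste (1993). In this proof $\lesssim$ hides universal constants. Fix $p$, write $(x,y,c)=(x_p,x_{p+1},C_p)$, and suppress the other coordinates. Put
$$\mathcal F_p=\lambda^{-1}(\mathcal D_p+\mathcal D_{p+1})(G)+a^{-1}\mathcal S_p(G),\qquad T_hG(x,y,c)=G(x,y,c-h).$$
Then $a\sum_p\mathcal F_p\le2(1+a/\lambda)\mathcal E_w(G)$.

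By C1 and C3, $e^{-1}\le d\pi_p/d\pi_{p+1}\le e$ and $\delta\le H$. As $w$ is non-increasing, the density $\rho_p$ satisfies $\rho_p(c+h)\le e^{\kappa_ph}\rho_p(c)$ for $h\ge0$. So $T_h$ has norm at most $\sqrt e$ on $L^2(\rho_p)$ for $0\le h\le H$.

**Step 1: a cycle that moves only the buffer.** Draw $(x,y,c)$ from $\mu$. Independently draw $x',x''$ from $\pi_p$ conditioned on the cell $V$ of $x$, and $y'$ from $\pi_p$ conditioned on the cell $V'$ of $y$. Let $\mathcal G$ be the event that $U(x')$ lies in the top third of $I_{p,V}$, $U(x'')$ in its bottom third, and $U(y')$ in the middle third of $I_{p,V'}$.

With $h_1=U(x')-U(y')$ and $h=U(x')-U(x'')$, consider the path
$$(x,y,c)\to(x',y',c)\to(y',x',c-h_1)\to(y',x'',c-h_1)\to(x'',y',c-h)\to(x,y,c-h).$$
The second and fourth moves are ledger swaps. The others stay within cells.

In case (i), both swaps have acceptance probability at least $e^{-2}$. Each shift changes the buffer density by a factor of at most $e^2$, because $|(\log\rho_p)'|\le\theta$. In case (ii), on $\mathcal G$ both swaps are surely accepted and $h_1,h\in[0,H]$.

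In either case, the law of each move on $\mathcal G$ is at most a universal multiple of the stationary law of an accepted swap or of a within-cell resampling. By C2 and Cauchy–Schwarz,
$$\mathbb E\big[1_{\mathcal G}\,(G(x,y,c-h)-G(x,y,c))^2\big]\lesssim\mathcal F_p .$$
By C3, given $(x,y,c)$, the law of $h$ on $\mathcal G$ dominates $(\epsilon/3)^3$ times the symmetric triangular law on $[\delta/3,\delta]$. Consequently
$$Q(x,y):=\frac1\delta\int_{\delta/2}^{5\delta/6}\|T_hG-G\|^2_{L^2(\rho_p)}\,dh\qquad\text{satisfies}\qquad\mathbb E\,Q\lesssim\epsilon^{-3}\mathcal F_p .$$

**Step 2: arbitrary shifts.** For $0\le h\le\delta/6$, average the identity
$$T_hG-G=(T_{h+h'}G-G)-T_h(T_{h'}G-G)$$
over $h'\in[\delta/2,2\delta/3]$. For longer shifts, telescope over $\lceil6H/\delta\rceil$ equal steps. For fixed $(x,y)$ this gives
$$\|T_hG-G\|^2_{L^2(\rho_p)}\lesssim\begin{cases}Q,&0\le h\le\delta/6,\\(H/\delta)^2Q,&0\le h\le H.\end{cases}\tag{7}$$

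**Step 3: oracle swaps at a fixed buffer.** By symmetry of $\alpha_p\pi$, it suffices to treat $\Delta_p\ge0$, where $A_p=\alpha_p=1$. There,
$$G(y,x,c)-G(x,y,c)=(G-T_{\Delta_p}G)(y,x,c)+(G\circ\iota_p-G)(x,y,c).$$
Bound the first term by (7), using $\mathbb E\,Q(y,x)\le e\,\mathbb E\,Q(x,y)$. The second term is a ledger increment. Summing over $p$ gives
$$\int\mathcal E_{\rm o}(G(\cdot,C))\,\rho(dC)\le\Gamma\,\mathcal E_w(G).\tag{8}$$
For $\bar G=\int G\,d\rho$, we have $\langle f,G\rangle=\langle f,\bar G\rangle$, and Jensen's inequality gives $\mathcal E_{\rm o}(\bar G)\le\Gamma\mathcal E_w(G)$. So (5) yields $v_w\le\Gamma v_{\rm o}$. From (8) we also get
$$\mathbb E\operatorname{Var}(G\mid C)\le\Gamma\,t_{\rm o}\,\mathcal E_w(G).\tag{9}$$

**Step 4: variance in the buffers.** A log-concave law on $\mathbb R$ satisfies a Poincaré inequality with constant $12$ times its variance (Bobkov 1999). The law $\rho_p$ is log-concave. Apply the inequality to
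$$\tilde G=\frac6\delta\int_0^{\delta/6}T_hG\,dh,\qquad\partial_c\tilde G=\frac6\delta\,(G-T_{\delta/6}G).$$
By (7), $\|\tilde G-G\|^2\lesssim Q$ and $\|\partial_c\tilde G\|^2\lesssim Q/\delta^2$. Hence $\operatorname{Var}_{\rho_p}G\lesssim(1+\Sigma^2/\delta^2)Q$.

Integrating $\rho_p(c-h)\ge e^{-\kappa_ph}\rho_p(c)$ over $h>0$ shows that $\rho_p\le\kappa_p\le1/\delta$. Therefore $\Sigma^2\ge\delta^2/12$, and $\operatorname{Var}_{\rho_p}G\lesssim\Sigma^2Q/\delta^2$.

Since $\mu$ is a product measure, variance is subadditive over coordinates. Using (9),
$$\operatorname{Var}G\le\mathbb E\operatorname{Var}(G\mid C)+\sum_p\mathbb E\operatorname{Var}_{\rho_p}G\le\Gamma\Big(t_{\rm o}+\frac{\Sigma^2}{aH^2}\Big)\mathcal E_w(G).\qquad∎$$

### C.2 Optimality

*Proof of Theorem 5(a).* Take $g$ in the domain of $\mathcal D$, with minimizers $z_p$ in the definition of $\mathcal E_\star(g)$. Let $\ell_q^N$ be the functions of Theorem 3 clipped to $[-N,N]$, and put $G_N=g+\sum_qz_q\ell_q^N$. Then $\langle f,G_N\rangle=\langle f,g\rangle$ and $\mathcal D(G_N)=\mathcal D(g)$.

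The increment of $G_N$ under $S_p$ converges to $(\nabla_pg-z_p\Delta_p)1_{\rm swap}$ and is dominated by $(|\nabla_pg|+|z_p\Delta_p|)1_{\rm swap}$. By (6), the Dirichlet form of $G_N$ has limit at most $\mathcal E_\star(g)$. Now apply (5). ∎

*Proof of Theorem 5(b).* Part (a) gives the lower bound. Below, constants may depend on everything except $n$ and $G$.

**The limiting equation.** Apply (8) to $G=g+z\cdot C$ with the minimizing $z$. Since $\bar A_p=\alpha_p$, this gives $\mathcal E_\star\le\mathcal E_{\rm o}\le\Gamma\mathcal E_\star$. As $t_{\rm o}<\infty$, the Riesz theorem provides $u$ with $\mathcal E_\star(u,\cdot)=\langle f,\cdot\rangle$, and $v_\star(f)=2\mathcal E_\star(u)$.

Let $j_p=\nabla_pu-z_p\Delta_p\in L^2(\pi)$ be the least squares residual for $u$. It satisfies $j_p\circ s_p=-j_p$ and
$$\mathbb E_\pi[\alpha_pj_p\Delta_p]=0.\tag{10}$$
Apply the equation for $u$ to $G(\cdot,C)$, use the symmetry of $\alpha_p\pi$, and integrate over $C$:
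$$\langle f,G\rangle=\mathcal D(u,G)-a\sum_p\mathbb E_\mu[\alpha_pj_pG].$$

**Lifting to the buffers.** Put $\omega_p=\rho_p(C_p-\Delta_p/2)/\rho_p(C_p)$. The midpoint $C_p-\Delta_p/2$ is fixed by $\iota_p$, so the measure $\alpha_p\omega_p\mu$ is $\iota_p$-invariant. Hence
$$\langle f,G\rangle=\mathcal D(u,G)+\frac a2\sum_p\mathbb E_\mu[\alpha_p\omega_pj_p(G\circ\iota_p-G)]+\langle R,G\rangle,\tag{11}$$
where $R=a\sum_p\alpha_pj_p(\omega_p-1)$.

The score of $\rho_p$ is $\psi_p=(\log\rho_p)'=\kappa_p-\theta B$, where $B=(1+e^{-\theta C_p/n})^{-1}$. A change of variables shows that $B$ has the law $\mathrm{Beta}(n\kappa_p/\theta,\;n-n\kappa_p/\theta)$. The moments of this law and of its logit give $\mathbb E\psi_p^4=O(n^{-2})$ and $\Sigma^2=O(n)$. Also $|\psi_p|\le\theta$ and $|\psi_p'|\le\theta^2/(4n)$. Taylor expansion therefore gives, uniformly,
$$\omega_p=1-\tfrac12\Delta_p\psi_p+O(\psi_p^2+n^{-1}),\qquad A_p=\alpha_p+O(|\psi_p|+n^{-1}),$$
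and $A_p\ge e^{-2}$.

**The remainder.** Write $R=R_1+R_2$ with $R_1=-\frac a2\sum_p\alpha_pj_p\Delta_p\psi_p$. Since $x$ and $C$ are independent, $\|R_1\|=O(n^{-1/2})$ and $\|R_2\|=O(n^{-1})$.

By (10), $\mathbb E[R_1\mid C]=0$. Since $\int\omega_p\,d\rho_p=1$, we have $\mathbb ER=0$, and thus $\mathbb ER_2=0$. Use (9) for $R_1$, and the bound $t_{w_n}=O(n)$ from Theorem 4 for $R_2$. This gives
$$|\langle R,G\rangle|\le O(n^{-1/2})\,\mathcal E_{w_n}(G)^{1/2}.$$

**The main term.** By Cauchy–Schwarz, the square of the sum of the first two terms in (11) is at most
$$\Big(\mathcal D(u)+\frac a2\sum_p\mathbb E_\mu\frac{\alpha_p^2\omega_p^2j_p^2}{A_p}\Big)\mathcal E_{w_n}(G)=\big(\mathcal E_\star(u)+O(n^{-1/2})\big)\mathcal E_{w_n}(G).$$
Substituting both bounds into (5) gives $v_{w_n}(f)\le2\mathcal E_\star(u)+O(n^{-1/2})$. ∎

*Proof of Corollary 2.* Let $u$ solve $\mathcal E_{\rm o}(u,\cdot)=\langle f,\cdot\rangle$. Impose the $P-1$ conditions $\mathbb E_\pi[\alpha_p\Delta_p\nabla_pu]=0$, which are linear in $f$. Then $u$ also solves the equation for $\mathcal E_\star$, so $v_\star(f)=v_{\rm o}(f)$.

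For $f=-\mathcal L_1U(x_1)$, take $u=U(x_1)$. Then $\nabla_1u=-\Delta_1$ and $\nabla_pu=0$ for $p>1$, so all residuals vanish. Thus $\mathcal E_\star(u,\cdot)=\mathcal D(u,\cdot)=\langle f,\cdot\rangle$, and $v_\star(f)=2\mathcal D_1(U)$. For the oracle, (5) reads
$$\frac{v_{\rm o}(f)}2=\mathcal D_1(U)-\min_g\Big\{\mathcal D(u-g)+\frac a2\sum_p\mathbb E_\pi[\alpha_p(\nabla_pg)^2]\Big\},$$
and the minimum is attained because $t_{\rm o}<\infty$. If the exploration processes are ergodic, the first term in braces vanishes only when $g-u$ is constant. The second term then equals $\frac a2\mathbb E_\pi[\alpha_1\Delta_1^2]>0$. ∎
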